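# A phase transition in genetic risk prediction with spatial autoregressive models when SNV sets are as numerous as subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing studies can contain as many candidate sets of single-nucleotide variants (SNVs) as subjects. The spatial autoregressive model with adaptive lasso (SARAL) predicts outcomes from set-specific genetic similarities, starting from a maximum likelihood estimator (MLE) with one coefficient per set. We determine the behavior of this estimator when the number of sets $K$ is proportional to the sample size $n$. We assume independent subjects, a centered outcome, finitely many causal sets, linear similarities, and a positive definite autoregressive operator. The sets are independent, and each contains $m$ bounded, uncorrelated, blockwise independent genotype scores, with $\log^3 n\ll m\ll n$. If $h^2\in(0,1)$ is the narrow-sense heritability, the existence of the MLE has a sharp transition at

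$$K/n=2-h^2+\sqrt{1-h^4},$$

which always exceeds one. Below the transition, we obtain the exact limits of the estimates and of the prediction accuracy. We also show that the adaptive lasso, with a suitable penalty level, then selects exactly the causal sets and attains the accuracy of the true additive genetic value. Above the transition, the likelihood is unbounded. Neither the outcome nor the genotypes need be Gaussian.

**Keywords:** adaptive lasso; heritability; maximum likelihood; phase transition; risk prediction; spatial autoregressive model

## 1 | INTRODUCTION

Sequencing offers a risk model far more variants than it can use, and most of them are unrelated to the outcome. Genomic best linear unbiased prediction (gBLUP) pools all variants into one similarity matrix, so noncausal variants dilute the signal.¹ Wen, Shen, and Lu² proposed SARAL, which gives each SNV set its own similarity matrix in a spatial autoregression and removes noncausal sets with the adaptive lasso.³ In their simulations, its accuracy changed little as noncausal sets were added.

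SARAL takes its penalty weights from the unpenalized MLE. Its oracle property was established for a fixed number of sets and a correctly specified model, and its authors identified the case of more predictors than subjects as an obstacle. Three questions therefore remain. How many sets can the method accept? How does the fit deteriorate before that limit? Does selection still work when subjects are independent, as in their simulations, so that the autoregression is only a working model?

Likelihood theory for spatial autoregressions treats correctly specified models with a fixed or slowly increasing number of weight matrices.⁴˒⁵ For Gaussian models with a linear precision matrix, existence of the MLE is a problem in convex geometry.⁶ For generic models of that kind, existence for almost every data vector is decided by a dimension count, which allows about $n$ parameters for one vector of length $n$.⁷ Existence with high probability can behave differently. Candès and Sur found its sharp boundary in logistic regression and described the MLE inside it,⁸˒⁹ and such boundaries are now known for single-index models.¹⁰ These regression results do not cover a likelihood with a log-determinant and a matrix constraint.

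In this paper, we answer the three questions for linear similarities built from large, independent sets of decorrelated SNVs, of which finitely many are causal. On the positive definite parameter space, the MLE survives beyond $K=n$, up to a boundary that depends on the outcome only through its heritability. Below this boundary, the fitted model approaches a unit root and, if $K/n$ does not vanish, overfits by an amount that we compute. Even so, the MLE remains a valid initial estimator for selection.

As $h^2\to0$, our boundary tends to $K=3n$. By duality, this endpoint corresponds to the known threshold for recovering a rank-one positive semidefinite matrix from Gaussian measurements.¹¹˒¹² Our proofs borrow least-squares certificates from that literature,¹³ Lindeberg replacement for min-max problems,¹⁴˒¹⁵ and leave-one-out analysis.¹⁶ Section 2 states the results, Section 3 evaluates the limits, and Appendix A contains the proofs.

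## 2 | METHODS

### 2.1 | The data and the working model

We observe $n$ independent, identically distributed subjects. Subject $i$ has an outcome $Y_i$ and genotype scores $G_i^k\in\mathbb R^m$ for sets $k=1,\dots,K$. The first $p\ge1$ sets are causal. The constants $p$ and $B$ below do not depend on $n$.

**Condition 1 (genotypes).** The sets are independent. Each $G_i^k$ has mean zero, covariance $I_m$, and entries bounded by $B$. It splits into independent blocks of at most $B$ entries.

**Condition 2 (outcome).** The vector $(Y_i,G_i^1,\dots,G_i^p)$ is independent of the other sets, with $EY_i=0$, $EY_i^2=1$, and $EY_i^4\le B$. For $k\le p$, the vector $\beta_k=E(Y_iG_i^k)$ satisfies $\|\beta_k\|^2\to h_k^2>0$, and $h^2=\sum_{k\le p}h_k^2<1$.

**Condition 3 (dimensions).** $K/n\to\alpha\in[0,\infty)$, $m/\log^3n\to\infty$, and $m/n\to0$.

Standardized common SNVs in linkage equilibrium satisfy Condition 1. So do short blocks in linkage disequilibrium after decorrelation, if the scores stay bounded. Condition 2 allows binary outcomes, dominance, and interactions. The additive genetic value is $\mu_i=\sum_{k\le p}\beta_k^TG_i^k$, and its variance tends to $h^2$.

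Let $S_k$ have zero diagonal and off-diagonal entries $(G_i^k)^TG_j^k/\sqrt{nm}$. The working model, without covariates, is

$$V_\gamma Y\sim N(0,\sigma^2I),\qquad V_\gamma=I-\sum_{k=1}^K\gamma_kS_k .$$

The parameter space is $\{V_\gamma\succ0,\ \sigma>0\}$. This is the connected region containing $\gamma=0$ on which $V_\gamma$ is invertible.

For a new subject, indexed by 0, put $w_i=\sum_k\gamma_k(G_0^k)^TG_i^k/\sqrt{nm}$. The joint precision matrix of the $n+1$ outcomes has first row proportional to $(1+\|w\|^2,\,-w^T(I+V_\gamma))$. The conditional-mean predictor used by SARAL is therefore

$$\hat Y_0(\gamma)=\frac{w^T(I+V_\gamma)Y}{1+\|w\|^2}.\tag{1}$$

Its *accuracy* is its squared correlation with $Y_0$, conditional on the training data.

### 2.2 | Estimation and selection

#### 2.2.1 | Likelihood and penalized likelihood

The MLE $(\hat\gamma,\hat\sigma)$ maximizes

$$l(\gamma,\sigma)=\log\det V_\gamma-n\log\sigma-\frac{\|V_\gamma Y\|^2}{2\sigma^2}.$$

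The adaptive lasso estimator $(\tilde\gamma,\tilde\sigma)$ is any global maximizer of

$$l(\gamma,\sigma)-\lambda_n\sum_{k=1}^K|\gamma_k|/|\hat\gamma_k|,\tag{2}$$

where $\gamma_k$ is fixed at zero if $\hat\gamma_k=0$. Wen et al take $\lambda_n$ proportional to $\log n$.

#### 2.2.2 | Asymptotic properties

Define

$$\alpha_*=2-h^2+\sqrt{1-h^4}.$$

**Theorem 1 (existence).** *Under Conditions 1–3, the following hold with probability tending to 1.*

*a. If $\alpha<\alpha_*$, the MLE exists and is unique.*

*b. If $\alpha>\alpha_*$, the likelihood is unbounded.*

The likelihood has a maximizer exactly when the span of $I,S_1,\dots,S_K$ contains no nonzero positive semidefinite matrix that annihilates $Y$. The same criterion governs the conditional autoregression with precision $V_\gamma/\sigma^2$, the form used in genetic random field models.¹⁷ Theorem 1 therefore applies to that model too.

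To describe the MLE, put $H=h^2(1-h^2)$. For unknowns $t,\tau$, write

$$x=\frac{1+t-h^2}{2-\tau},\qquad q=\tau^2(x^2+H+t),$$

and consider the equations

$$x(1-t+h^2)-H=(1-t)\Big(\frac{\alpha}{1-\tau}-1\Big),\tag{3}$$

$$2x^2+H=t\Big(\frac{\alpha}{(1-\tau)^2}-1\Big).\tag{4}$$

Call a solution *admissible* if $t,\tau\in(0,1)$ and $x\ge1-h^2$. For $\alpha=0$, set $(t,\tau)=(0,1)$.

**Theorem 2 (estimation and prediction).** *For $0<\alpha<\alpha_*$, Equations (3) and (4) have a unique admissible solution. Under Conditions 1–3 with $0\le\alpha<\alpha_*$, the following limits hold in probability.*

*a. Coefficients: $\sqrt{n/m}\,\hat\gamma_k\to1/(1+t)$ for $k\le p$, and $\sum_{k>p}\hat\gamma_k^2\to t/(1+t)^2$. For some constant $C$, $\max_{k>p}|\hat\gamma_k|\le C\sqrt{\log n/n}$ with probability tending to 1.*

*b. Variance and unit root: $\hat\sigma^2\to q/(1+t)^2$ and $\lambda_{\min}(V_{\hat\gamma})\to0$.*

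*c. Prediction: the accuracy of $\hat Y_0(\hat\gamma)$ tends to*

$$r^2=\frac{h^4a_0^2}{h^2a_0^2+tv_0},$$

*where $a_0=1+t+\tau(x-1+h^2)$ and $v_0=(1+t+\tau x)^2+\tau^2(H+t)$.*

**Theorem 3 (selection).** *Assume Conditions 1–3 with $\alpha<\alpha_*$. There is a constant $C_0$ such that, if $\lambda_n\ge C_0\log n$ and $\lambda_n/n\to0$, the following hold.*

*a. Sparsity: with probability tending to 1, $\{k:\tilde\gamma_k\ne0\}=\{1,\dots,p\}$.*

*b. Oracle prediction: $E\{(\hat Y_0(\tilde\gamma)-\mu_0)^2\mid\text{training data}\}\to0$ in probability. In particular, the accuracy tends to $h^2$.*

Theorem 2(a) explains why selection works. Together, the noncausal coefficients distort the fit, but each is smaller than a causal coefficient by a factor of order at least $\sqrt{m/\log n}$. By Theorem 2(b), the fit approaches the boundary of the parameter space even when $K$ is fixed, so expansions around an interior parameter do not describe it.

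## 3 | THE IMPACT OF THE NUMBER OF NONCAUSAL SETS

Table 1 evaluates the limits for $h^2=0.5$, where $\alpha_*\approx2.37$. The entries are rounded solutions of (3) and (4), not simulation results.

**TABLE 1.** Limiting behavior for $h^2=0.5$

| $K/n$ | $t$ | $\hat\sigma^2$ | Accuracy, MLE | Accuracy, adaptive lasso |
|---|---|---|---|---|
| 0 | 0 | 0.50 | 0.50 | 0.50 |
| 0.14 | 0.05 | 0.41 | 0.41 | 0.50 |
| 0.47 | 0.20 | 0.25 | 0.29 | 0.50 |
| 1.01 | 0.50 | 0.10 | 0.21 | 0.50 |
| 1.48 | 0.70 | 0.03 | 0.19 | 0.50 |
| $\uparrow\alpha_*$ | 0.87 | 0 | 0.18 | 0.50 |

For general $h^2$ and small $\alpha$, the equations give

$$r^2=h^2-\frac{(1-h^2)(4-3h^2)}{2-h^2}\,\alpha+o(\alpha).$$

As $\alpha\uparrow\alpha_*$, the limiting error variance vanishes and $r^2\to h^4/(h^2+\sqrt{1-h^4})$.

The loss depends on the number of sets and not on their size. By comparison, the usual approximation to the accuracy of a predictor that pools all variants is $nh^4/(nh^2+Km)$.¹⁸ When $K\ll n\ll Km$, this tends to zero, whereas even the unpenalized autoregression attains $h^2$. When $K$ is proportional to $n$, the unpenalized fit falls short, and selection recovers the whole loss.

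## 4 | DISCUSSION

Under Conditions 1–3, the adaptive lasso initialized at the MLE succeeds for $\alpha<\alpha_*$ and is undefined for $\alpha>\alpha_*$. Higher heritability lowers the limit, because the causal sets leave less of the outcome for the noncausal sets to fit.

Positive definiteness is what permits $K>n$. If $V_\gamma$ is only required to be invertible, Lemma 3(e) below gives a solution of $V_\gamma Y=0$ whenever $\alpha>1$, and the likelihood is unbounded. For $1<\alpha<\alpha_*$, all such interpolating operators are indefinite.

Our results concern the exact maximizer of (2), and we have not analyzed the one-step approximation used by Wen et al. They also exclude the critical case $\alpha=\alpha_*$, jointly estimated covariate effects, distance-based similarities, very rare variants, and long-range linkage disequilibrium. Sets of bounded size would need a different analysis, since combinations of their similarity matrices do not have semicircular spectra.

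## APPENDIX A | PROOFS

We write "whp" for probability tending to 1. Limits of random quantities are in probability, and $C$ denotes constants independent of $n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

We use the Hanson–Wright, Bernstein, Sudakov–Fernique, and Gaussian concentration inequalities, and standard singular-value bounds.¹⁹ We also use the semicircle and Marchenko–Pastur laws,²⁰ and the following result.²¹ If $\Pi'$ is a deterministic projection of fixed rank $r$, the $r$ largest eigenvalues of $g\Pi'+\rho\,\mathrm{GOE}$ converge to

$$\Lambda(g,\rho)=\begin{cases}g+\rho^2/g,&g>\rho,\\2\rho,&g\le\rho.\end{cases}$$

### A.1 | Preliminary bounds

Let $y=Y/\|Y\|$, $P=I-yy^T$, and $T_k=\sqrt{m/n}\,S_k$. Let $G_k$ be the $n\times m$ score matrix of set $k$. The conditions give $\|Y\|^2/n\to1$, $\|y\|_\infty\to0$, and $E\|G_k^TY/n-\beta_k\|^2\le Cm/n$ for $k\le p$.

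The rows of $(G_1,\dots,G_p)$ are isotropic and sub-Gaussian, and $pm=o(n)$. Hence there is a matrix $(U_1,\dots,U_p)$ with orthonormal columns such that $\|G_k/\sqrt n-U_k\|\to0$. With $\Pi_k=U_kU_k^T$ and $\Pi=\sum_{k\le p}\Pi_k$,

$$\|T_k-\Pi_k\|\to0,\qquad\|\Pi_ky\|^2\to h_k^2.$$

We condition on $Y,G_1,\dots,G_p$. Passing to subsequences, we treat these limits as deterministic.

Put $c=\|Y\|/(\sqrt n\sigma)$, $g_k=c\gamma_k\sqrt{n/m}$ for $k\le p$, and $\theta_k=c\gamma_k$ for $k>p$. Then

$$A=cV_\gamma=cI-\sum_{k\le p}g_kT_k-W(\theta),\qquad W(\theta)=\sum_{k>p}\theta_kS_k.$$

Since $\operatorname{tr}A=nc$, the matrix $A$ ranges over all positive definite matrices in the span of $I,S_1,\dots,S_K$. Up to a constant, $l/n$ is the strictly concave function

$$L(A)=\tfrac1n\log\det A-\tfrac12\|Ay\|^2,\qquad\nabla L(A)=\tfrac1nA^{-1}-\tfrac12(Ayy^T+yy^TA).$$

For $c'>0$, direct calculation shows that

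$$\langle\nabla L(A),c'I-A\rangle\le0\ \Longrightarrow\ \tfrac{c'}n\operatorname{tr}A^{-1}+\|Ay\|^2\le1+c'\|Ay\|.\tag{A1}$$

If $c'$ and $1/c'$ are bounded, this bounds $\operatorname{tr}A^{-1}/n$, $\|Ay\|$, and $\|\nabla L(A)\|_F$.

Write $S_k=\sum_l\xi_{kl}$, with one independent term for each block. The entries of $\xi_{kl}$ above the diagonal are centered and uncorrelated, with variance (block size)$/(nm)$. For deterministic $Z$, the Hanson–Wright inequality and boundedness give the sub-exponential bounds

$$\|\langle Z,\xi_{kl}\rangle\|_{\psi_1}\le\frac{C\|Z\|_F}{\sqrt{nm}},\qquad\big\|\,\|\xi_{kl}\|_F^2\big\|_{\psi_1}\le\frac{Cn}m.\tag{A2}$$

For $\|Z\|_F\le1$, Bernstein's inequality then yields

$$\Pr\{|\langle Z,W(\theta)\rangle|>z\}\le2\exp\Big[-\frac1C\min\Big(\frac{nz^2}{\|\theta\|^2},\frac{z\sqrt{nm}}{\|\theta\|_\infty}\Big)\Big].\tag{A3}$$

**Lemma 1.** *Whp, the following hold.*

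*a. For all $\theta$, $\|W(\theta)\|\le C(\|\theta\|+\sqrt{n/m}\,\|\theta\|_\infty)$.*

*b. The $K\times K$ matrix with entries $\langle S_k,S_l\rangle/n$ has smallest eigenvalue at least $1/2$.*

*Proof.* For (a), take a $1/2$-net of the unit ball of the norm on the right and a $1/4$-net of unit vectors $v$. There are at most $5^K9^n$ pairs. Apply (A3) with $Z=vv^T$ and a large constant $z$.

For (b), each diagonal entry is a U-statistic with mean $1-1/n$. Its kernel has bounded variance, and its first projection is proportional to $\|G_i^k\|^2/m$, which has variance $O(1/m)$. The entry thus has variance $O(1/(nm))$, so all diagonal entries tend to 1 uniformly by Chebyshev's inequality.

Let $\Omega$ be the off-diagonal part. Conditioning on one matrix and using (A2) gives $E\Omega_{kl}^4=O(n^{-4})$. The terms of $E\operatorname{tr}\Omega^4$ with a repeated index therefore sum to $O(K^3n^{-4})$. Each $S_k/\sqrt n$ has covariance $2n^{-2}I$ in a space of dimension $\binom n2$, so a term with four distinct indices equals $\binom n2(2n^{-2})^4$. Thus $E\operatorname{tr}\Omega^4=O(1/n)$. ∎

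Choose $M_n$ with $M_n/\sqrt{\log n}\to\infty$ and $M_n^6/m\to0$. For a constant $R\ge1$, define

$$\Gamma=\{\theta:\|\theta\|\le R,\ \|\theta\|_\infty\le M_n/\sqrt n\},\qquad\mathcal B=\{A:|c|,|g_k|\le R,\ \theta\in\Gamma\}.$$

By Lemma 1(a), $\|A\|\le C$ on $\mathcal B$. The second derivative of $\log\det$ in direction $\Delta$ is at most $-\|\Delta\|_F^2/\|A\|^2$. By Lemma 1(b), all positive definite $A,A'\in\mathcal B$ therefore satisfy

$$L(A')\le L(A)+\langle\nabla L(A),A'-A\rangle-\frac{(c'-c)^2+\|\theta'-\theta\|^2+\|(A'-A)y\|^2}{C}.\tag{A4}$$

### A.2 | Replacement by Gaussian matrices

In the *Gaussian model*, each noncausal $\xi_{kl}$ is replaced by an independent centered Gaussian matrix with the same covariance. Each noncausal $S_k$ is then a GOE matrix with its diagonal removed. Bounds (A2), (A3), and Lemma 1(a) remain valid.

**Lemma 2.** *Let $\Phi$ be either*

$$\min_a\max_b\{d_{ab}+\langle Z_{ab},W(\theta_{ab})\rangle\}\quad\text{or}\quad\min_a\{d_a+\tfrac1n\operatorname{tr}f(W(\theta_a))\}.$$

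*Here the index sets have size at most $e^{Cn}$, all coefficients are deterministic, $\|Z_{ab}\|_F\le C$, the vectors $\theta$ lie in $\Gamma$, and $f$ is a fixed real trigonometric polynomial. For any fixed $\varphi$ with three bounded derivatives, the values of $E\varphi(\Phi)$ in the two models differ by $o(1)$.*

*Proof.* Let $\eta=M_n/\sqrt m$. Call a random function $D$ on $[0,1]$ with $D(0)=0$ *regular* if, for every fixed $r\ge1$ and all large $n$,

$$\sup_sEe^{r|D(s)|}\le C_r,\qquad\sup_sE|D^{(j)}(s)|^r\le C_r\eta^{jr}\quad(j=1,2,3).$$

Suppose the functions $D_a$ are uniformly regular, $\pi_a$ are deterministic probabilities, and $\kappa\ne0$ is fixed. Then $D=\kappa^{-1}\log\sum_a\pi_ae^{\kappa D_a}$ is regular. Indeed, Jensen's inequality gives $e^{\pm r\kappa D}\le\sum_a\pi_ae^{\pm r\kappa D_a}$, and differentiation gives

$$|D^{(j)}|\le C_\kappa\sum_a\pi_ae^{\kappa(D_a-D)}\sum_{i=1}^j|D_a^{(i)}|^{j/i}.$$

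The derivative bounds follow from Minkowski's and Hölder's inequalities.

Replace each maximum in $\Phi$ by $(\kappa n)^{-1}\log\sum e^{\kappa n(\cdot)}$ with $\kappa>0$, and each minimum by the same expression with $-\kappa$. The result $\Phi_\kappa$ satisfies $|\Phi_\kappa-\Phi|\le C/\kappa$. Fix all blocks except one, $\xi=\xi_{kl}$, and replace $\xi$ by $s\xi$. We claim that the increment of $n\Phi_\kappa$ from $s=0$ is regular in either model, uniformly in the other blocks.

For the first form, the innermost increments are $sn\theta_{ab,k}\langle Z_{ab},\xi\rangle$, which are regular by (A2). For the second, put $\Delta=\theta_{a,k}\xi$ and $D_a(s)=\operatorname{tr}f(W+s\Delta)-\operatorname{tr}f(W)$, where $W$ omits the block. Differentiating the matrix exponential gives $|D_a^{(j)}|\le C\|\Delta\|_F^j$ for $j=2,3$. Also, $D_a'(0)=\langle f'(W),\Delta\rangle$, with $\|f'(W)\|_F\le C\sqrt n$. Regularity again follows from (A2). The closure property above proves the claim.

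The third derivative of $\varphi(\Phi_\kappa)$ in $s$ thus has expected absolute value $O(\eta^3/n)$. The first two derivatives at zero are linear and quadratic in $\xi$, so their expectations agree in the two models. Replacing the at most $Km$ blocks one at a time costs $O(Km\eta^3/n)=O(M_n^3/\sqrt m)\to0$. Finally, let $\kappa\to\infty$. ∎

### A.3 | What the noncausal sets can fit

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Put

$$\mathcal E=\operatorname{span}(y,\Pi_1y,\dots,\Pi_py),\qquad\nu=\tau\Big(\frac\alpha{1-\tau}-1\Big).$$

**Lemma 3.** *Let $\alpha>0$. Parts (a)–(c) hold uniformly over $\theta\in\Gamma$, bounded $g_k$, and bounded $b\in\mathcal E$, with $\rho=\|\theta\|$.*

*a. For continuous $f$, $\frac1n\operatorname{tr}f(W(\theta))-\int f(\rho z)\,\mathrm{sc}(dz)\to0$.*

*b. $\lambda_{\max}\{\sum_kg_k\Pi_k+W(\theta)\}\ge\max_k\Lambda(g_k,\rho)-o_p(1)$.*

*c. For fixed $\tau\in(0,1)$ with $\nu>0$,*

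$$\|b-W(\theta)y\|^2\ge\frac\tau{2-\tau}(y^Tb)^2+\tau\|Pb\|^2-\nu\rho^2-o_p(1).$$

*d. Let $t\in(0,1)$, $\tau\in[0,1)$, and $c\ge1+t$. Suppose that (4) holds with $x=(c-h^2)/(2-\tau)$, and that either $\nu>0$, or $\tau=0$ and $\alpha>1$. Then whp there is $\theta^\circ$ with $\|\theta^\circ\|_\infty\le C\sqrt{\log n/n}$ and $\|\theta^\circ\|^2\to t$ such that $A^\circ=cI-\sum_{k\le p}T_k-W(\theta^\circ)$ satisfies*

$$A^\circ\succeq(c-1-t)P-o_p(1)I,\qquad\|A^\circ y\|^2\le\tau^2(x^2+H+t)+o_p(1),$$

$$y^TA^\circ y\to\tau x,\qquad\|\Pi A^\circ y-\tau(x-1+h^2)\Pi y\|\to0.$$

*e. If $\alpha>1$, whp $\{W(\theta)y:\theta\in\Gamma\}$ contains a ball of fixed positive radius around zero.*

*Proof.* We first reduce to the Gaussian model. Each assertion is a one-sided bound on an optimization problem:

- For (a), approximate $f$ by trigonometric polynomials, and minimize the difference and its negative.
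- For (b) and (c), minimize the left side minus the right side, using $\lambda_{\max}(M)=\max_{\|v\|=1}v^TMv$ and $\|z\|^2=\max_{\|v\|\le C}(2v^Tz-\|v\|^2)$ for bounded $z$.
- For (d), minimize over $\theta$ the largest violation of the stated properties. Each violation is a maximum of affine functions of $W(\theta)$.
- For (e), convexity reduces the claim to a lower bound on $\min_{\|v\|=1}\max_{\theta\in\Gamma}v^TW(\theta)y$.

Replace the index sets by $\delta$-nets of size $e^{C_\delta n}$, using the norm of Lemma 1(a) for $\theta$. In either model, this changes the values by $O(\delta)$ whp. Lemma 2 then applies, and we let $\delta\to0$.

In the Gaussian model, restore independent diagonals to obtain GOE matrices $\bar S_k$, and put $\bar W(\theta)=\sum_{k>p}\theta_k\bar S_k$. The matrix whose columns are these diagonals has bounded operator norm whp. Hence, uniformly on $\Gamma$,

$$\|\bar W(\theta)-W(\theta)\|_F\le C,\qquad\|(\bar W(\theta)-W(\theta))y\|\le C\|y\|_\infty\to0.\tag{A5}$$

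*(a)* For fixed $\theta$, $\bar W(\theta)$ is $\rho$ times a GOE matrix. For Lipschitz $f$, a deviation of size $\delta$ has probability at most $2e^{-n^2\delta^2/C}$. The semicircle law, a union bound over the net, and (A5) give the claim.

*(b)* Compress the matrix to the sum of $\ker\Pi$ and an $r$-dimensional subspace of the range of $\Pi_k$. This space has dimension $n-o(n)$. With $\bar W$ in place of $W$, the average of the $r$ largest eigenvalues of the compression tends to $\Lambda(g_k,\rho)$. This average is $r^{-1/2}$-Lipschitz in Frobenius norm, so a deviation of size $\delta$ has probability at most $2e^{-rn\delta^2/C}$. For large fixed $r$, the union bound over the net succeeds. Removing the diagonal costs at most $Cr^{-1/2}$, which can be made arbitrarily small.

*(c)* The matrix with columns $\bar S_ky$ equals $JX$, where $J=I+(\sqrt2-1)yy^T$ and $X$ has independent $N(0,1/n)$ entries. Let $Q=\nu(XX^T+\nu I)^{-1}$. The Marchenko–Pastur equation is $(1-\tau)(\nu+\tau)=\alpha\tau$. This equation and its derivative in $\nu$ give

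$$\tfrac1n\operatorname{tr}Q\to\tau,\qquad\tfrac1{n\nu}\operatorname{tr}(Q-Q^2)\to\tau',\qquad\tfrac1n\operatorname{tr}Q^2\to\tau^2(1+\tau'),\tag{A6}$$

where $\tau'=\{\alpha/(1-\tau)^2-1\}^{-1}$. By rotation invariance, the compressions of these matrices to $\mathcal E$ converge to the same scalars times the identity. The ridge identity and the Sherman–Morrison formula give

$$\min_\theta\{\|b-JX\theta\|^2+\nu\|\theta\|^2\}=b^TJ^{-1}\Big(Q+\frac{Qyy^TQ}{2-y^TQy}\Big)J^{-1}b.$$

The right side equals $\frac\tau{2-\tau}(y^Tb)^2+\tau\|Pb\|^2+o_p(1)$. Now apply (A5).

*(d)* Put $b=(cI-\Pi)y$, so that $y^Tb\to(2-\tau)x$ and $\|Pb\|^2\to H$. Define

$$\theta^\circ=X^T(XX^T+\nu I)^{-1}(\sqrt2\,xy+Pb).$$

Its direction is uniform on the sphere. By (A6) and (4), $\|\theta^\circ\|^2\to(2x^2+H)\tau'=t$, which also gives the bound on $\|\theta^\circ\|_\infty$. Moreover,

$$b-\bar W(\theta^\circ)y=\tau(xy+Pb-\sqrt t\,\omega)+o_p(1),\tag{A7}$$

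where $\omega$ is uniform on the unit sphere of $\mathcal E^\perp$. When $\tau=0$, the same conclusions follow from $\frac1n\operatorname{tr}(XX^T)^{-1}\to1/(\alpha-1)$, with an independent $\omega$. Since $\|\Pi\omega\|\to0$, (A7) proves the three assertions about $A^\circ y$.

For the matrix inequality, note that the blocks $P\bar S_kP$ are independent of $X$. Thus $P\bar W(\theta^\circ)P=\|\theta^\circ\|PW'P$ for a GOE matrix $W'$ independent of $X$. Together with $\|y\|_\infty\to0$, this shows that the diagonal of $\bar W(\theta^\circ)$ tends to zero uniformly.

The matrix $W''=PW'P+y\omega^T+\omega y^T$ can be coupled to within $o_p(1)$ of a GOE matrix. Compare the GOE quadratic form with the process $2\zeta^Tv/\sqrt n$, where $\zeta$ is standard Gaussian. As $\Pi$ has rank $o(n)$, the Sudakov–Fernique inequality and concentration give

$$\lambda_{\max}(\Pi+\sqrt t\,W'')\le\max_{0\le z\le1}(1-z^2+2\sqrt t\,z)+o_p(1)=1+t+o_p(1).$$

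Let $N=P+\tau yy^T$. Comparing blocks along $y$ and $y^\perp$ and using (A7), we obtain

$$A^\circ=N(cI-\Pi-\sqrt t\,W'')N+\tau x(1-\tau)^2yy^T+o_p(1)$$

in operator norm. Since $N^2\succeq P$, the inequality follows.

*(e)* Fix a small $\epsilon>0$. By the Gaussian singular-value bound and a union bound, whp every matrix obtained by deleting at most $\epsilon n$ columns of $X$ has smallest singular value at least $(\sqrt\alpha-1)/2$. For a unit vector $v$, we have $\|X^TJv\|\le C$. Form $\theta$ from $X^TJv/C$ by setting to zero the entries that exceed $(\epsilon n)^{-1/2}$ in absolute value. At most $\epsilon n$ entries are affected. Hence $\theta\in\Gamma$ and $v^TJX\theta\ge(\sqrt\alpha-1)^2/(4C)$. Now apply (A5). ∎

### A.4 | The scalar equations

**Lemma 4.** *For $0<\alpha<\alpha_*$, an admissible solution exists. Any admissible solution has $\nu>0$, and the function*

$$F(s,u)=\frac\tau{2-\tau}(1+s-uh^2)^2+\tau Hu^2-\nu s$$

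*satisfies $e^{-s}F(s,u)\ge e^{-t}q>0$ for $0\le s\le1$ and $u\le1$.*

*Proof.* Put $t_*=\sqrt{1-h^4}$ and $\epsilon=1-\tau$, and fix $t\in(0,t_*]$. Equations (3) and (4) give two expressions for $\alpha/\epsilon$:

$$f_1=1+\frac{x(1-t+h^2)-H}{1-t},\qquad f_2=\frac{\epsilon(2x^2+H+t)}t,\qquad\text{where }x=\frac{1+t-h^2}{1+\epsilon}.$$

The difference $f_1-f_2$ is strictly decreasing in $\epsilon\in[0,1]$. It is positive at 0 and equals $(t^2-t_*^2)/\{2t(1-t)\}$ at 1. It therefore has a unique root $\epsilon(t)$, which is continuous in $t$ and equals 1 only at $t_*$.

At $\epsilon=t/(1-h^2)$, we have $x=1-h^2$ and $f_1-f_2=-\epsilon$. Hence $\epsilon(t)<t/(1-h^2)$, or equivalently $x>1-h^2$. The continuous function $\alpha(t)=\epsilon f_1$ tends to 0 as $t\to0$ and equals $2-h^2+t_*$ at $t_*$. This proves existence.

Now take any admissible solution. Equation (3) and $x\ge1-h^2$ give $\alpha/(1-\tau)\ge2-h^2$, so $\nu>0$. Equation (4) gives $F(t,1)=q$.

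Let $s_1=(1-\tau)(1-h^2)$, which is at most $t$. The minimum of $F(s,u)$ over $u\le1$ occurs at $u=\min\{1,(1+s)/(1+s_1)\}$. The minimum value $\bar F(s)$ is continuously differentiable. Put $D=\bar F-\bar F'$.

On $[s_1,1]$, $D$ is a convex quadratic. It vanishes at $t$ by (3), and

$$D(1)=\tau h^2\Big(1-h^2-\frac{2-h^2}{2-\tau}\Big)<0.$$

Thus $D\ge0$ on $[s_1,t]$ and $D\le0$ on $[t,1]$. On $[0,s_1]$, $\bar F(s)=\kappa(1+s)^2-\nu s$ for some $\kappa>0$. There $D(s)=(1-s)\{\nu-\kappa(1+s)\}$, which is nonnegative because $D(s_1)\ge0$. Since $(e^{-s}\bar F)'=-e^{-s}D$, the function $e^{-s}\bar F$ is minimized at $t$. ∎

### A.5 | Proofs of Theorems 1 and 2

**Step 1: unboundedness.** Let $\alpha>\alpha_*$. Take $t=t_*$ and $\tau=0$, and define $c>h^2$ by

$$(c-h^2)^2/2+H=(\alpha-1)t_*.$$

This is (4) in the form used in Lemma 3(d). At $\alpha=\alpha_*$ its solution is $1+t_*$, so now $\delta=c-1-t_*>0$. The lemma gives $A^\circ\succeq\delta P-o_p(1)I$ with $\|A^\circ y\|\to0$.

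By Lemma 3(e), $A^\circ y=W(\theta')y$ for some $\theta'\in o_p(1)\Gamma$, and Lemma 1(a) gives $\|W(\theta')\|\to0$. Hence $A^*=A^\circ-W(\theta')$ annihilates $y$ and whp is positive definite on $y^\perp$. Then $L(I+zA^*)\to\infty$ as $z\to\infty$. This proves Theorem 1(b).

**Step 2: an upper bound on $\mathcal B$.** Let $\alpha>0$, fix any admissible solution, and take $R=1+3q^{-1/2}$. Let $\check A$ maximize $L$ over the positive definite matrices in $\mathcal B$. We claim that

$$L(\check A)\le L_*+o_p(1),\qquad L_*=\tfrac12(t-1-\log q).$$

Pass to a subsequence on which the errors in Lemma 3 vanish almost surely. Pass to a further one on which the parameters $(c,g_k,\rho)$ of $\check A$ converge. Positive definiteness and Lemma 3(b) give $c\ge\Lambda(g_k,\rho)\ge2\rho$ in the limit. If $c=0$, then $L\to-\infty$. Otherwise, we can write

$$c=a(1+s),\qquad\rho=a\sqrt s,\qquad g_k\le a,$$

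with $a>0$ and $s\in[0,1]$.

Up to $o(1)$ in norm, the causal matrices have rank $o(n)$, so they do not affect the limiting spectrum. Apply Lemma 3(a) to $\log\max(c-z,\delta)$ and let $\delta\downarrow0$. This gives

$$\limsup\tfrac1n\log\det\check A\le\int\log(c-\rho z)\,\mathrm{sc}(dz)=\log a+s/2.$$

The integral follows from the expansion $\log(1+s-2\sqrt s\cos\phi)=-2\sum_{j\ge1}s^{j/2}\cos(j\phi)/j$.

Let $b=cy-\sum g_k\Pi_ky$ and $u=\sum g_kh_k^2/(ah^2)\le1$. Then $y^Tb\to a(1+s-uh^2)$, and the Cauchy–Schwarz inequality gives $\lim\|Pb\|^2\ge a^2u^2H$. By Lemma 3(c) and Lemma 4,

$$\limsup L(\check A)\le\log a+\frac s2-\frac{a^2}2F(s,u)\le\frac{s-1-\log F(s,u)}2\le L_*.$$

**Step 3: locating the maximizer.** Take $A^\circ$ from Lemma 3(d) with $c=1+t$. If $\delta_n\downarrow0$ slowly enough, $A'=q^{-1/2}(A^\circ+\delta_nI)$ is whp positive definite and belongs to $\mathcal B$. Lemma 3(a) and the integral above give $L(A')\ge L_*-o_p(1)$.

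Optimality gives $\langle\nabla L(\check A),A'-\check A\rangle\le0$. Step 2 and (A4) therefore imply

$$\sqrt q\,\check c\to1+t,\qquad\|\sqrt q\,\check\theta-\theta^\circ\|\to0,\qquad\|(\sqrt q\,\check A-A^\circ)y\|\to0.\tag{A8}$$

Lemma 1(a) now gives $\|\sum_k(\sqrt q\,\check g_k-1)\Pi_ky\|\to0$. Since each $h_k^2>0$, we have $\sqrt q\,\check g_k\to1$. The constraints on $c$, $g_k$, and $\|\theta\|$ are thus inactive whp.

If $\alpha=0$, the same conclusions hold with $\theta^\circ=0$, $A^\circ=I-\sum_{k\le p}T_k$, and $q=1-h^2$. The lower bound on $L(A')$ is direct. For the upper bound, add independent noncausal sets until $K/n\to\alpha(t')$, apply Step 2, which holds for any fixed $R$, and let $t'\downarrow0$.

**Step 4: removing the coordinate constraints.** For $k>p$, let $A^{(k)}$ maximize $L$ on $\mathcal B\cap\{\theta_k=0\}$, and put $Z_k=\nabla L(A^{(k)})$. This gradient is independent of $S_k$. Since $I$ is feasible, (A1) gives $\|Z_k\|_F\le C$. By (A3), whp

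$$\max_{k>p}|\langle Z_k,S_k\rangle|\le C\sqrt{\log n/n}.$$

The matrix $\check A+\check\theta_kS_k$ lies in $\mathcal B\cap\{\theta_k=0\}$. Small steps toward it from $A^{(k)}$ remain positive definite, so $\langle Z_k,\check A+\check\theta_kS_k-A^{(k)}\rangle\le0$. By (A4),

$$0\le L(\check A)-L(A^{(k)})\le|\check\theta_k|\,|\langle Z_k,S_k\rangle|-\check\theta_k^2/C.$$

Thus $\|\check\theta\|_\infty\le C\sqrt{\log n/n}<M_n/\sqrt n$.

No constraint is active, so by concavity $\check A$ is the global maximizer $\hat A$. Strict concavity and Lemma 1(b) make its parameters unique. This proves Theorem 1(a).

Dividing by $\hat c$ in (A8) gives Theorem 2(a), and the limit of $\hat c$ gives that of $\hat\sigma^2$. The unit root follows from Lemma 3(b), because $\Lambda(1,\sqrt t)=1+t$. For $\alpha=0$, it follows from $\|V_{\hat\gamma}-(I-\Pi)\|\to0$.

The limits of $\sqrt{n/m}\,\hat\gamma_1$ and $y^TV_{\hat\gamma}y$ are $1/(1+t)$ and $\tau x/(1+t)$. They determine $(t,\tau)$, so the admissible solution is unique. In particular, the continuous function $\alpha(t)$ is injective and hence increasing, which justifies the endpoint limits in Section 3.

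**Step 5: prediction.** Maximizing $L(z\hat A)$ over $z>0$ shows that $\|\hat Ay\|=1$. Put $v=(I+V_{\hat\gamma})y$. By (A8) and Lemma 3(d),

$$\Big\|\Pi v-\frac{a_0}{1+t}\Pi y\Big\|\to0,\qquad\|v\|^2\to\frac{v_0}{(1+t)^2}.$$

Since $\|G_k^TY/n-\beta_k\|\to0$, the causal part of the numerator of (1) equals $a_0\mu_0/(1+t)^2$, up to an error that vanishes in conditional mean square.

Given the training data, the noncausal part of $\sqrt n\,w$ is centered and independent of $(Y_0,G_0^1,\dots,G_0^p)$. Its covariance is

$$\Sigma=m^{-1}\sum_{k>p}\hat\gamma_k^2G_kG_k^T.$$

The off-diagonal part of $\Sigma$ is $\sqrt{n/m}\,W((\hat\gamma_k^2)_{k>p})$, whose norm is $O_p(\sqrt{\log n/m})$ by Lemma 1(a). Hoeffding's inequality gives $\max_{i,k}|\,\|G_i^k\|^2/m-1|\to0$. Hence $\|\Sigma-t(1+t)^{-2}I\|\to0$.

The blocks of the new subject are bounded and independent. The squared norm of the noncausal part of $w$ therefore has conditional variance $O(\|\Sigma/n\|_F^2)=O_p(1/n)$. The causal part of $w$ has conditional mean squared norm $O_p(m/n)$. It follows that $\|w\|^2\to t/(1+t)^2$.

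The numerator of (1) has bounded conditional fourth moment whp. Consequently, up to an error that vanishes in conditional mean square,

$$\hat Y_0(\hat\gamma)=\frac{a_0\mu_0+e_0}{(1+t)^2+t},$$

where $e_0$ is centered, is independent of $(Y_0,\mu_0)$, and has variance tending to $tv_0$. Since $E(Y_0\mu_0)=E\mu_0^2\to h^2$, Theorem 2(c) follows. ∎

### A.6 | Proof of Theorem 3

Stationarity of $\hat A$ and Jensen's inequality give, for every feasible $A$,

$$L(\hat A)-L(A)\ge z-\log z-1,\qquad z=\tfrac1n\operatorname{tr}(\hat A^{-1}A)\ge c/\|\hat A\|.$$

Also, $L(A)\le\log c$. Whp, the set $\{L\ge L(I)\}$ is therefore compact, and $C^{-1}\le c\le C$ on it. The penalty vanishes at $I$, so (2) has a maximizer, and every maximizer $\tilde A$ lies in this set.

Fix $c=\tilde c$. The penalized problem is then strictly concave. Let $A^\dagger$ be its maximizer subject to $\theta=0$. Moving toward $\tilde cI$ does not increase the penalty, so (A1) applies. Thus $A^\dagger$ belongs to

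$$\mathcal A=\{A\in\operatorname{span}(I,S_1,\dots,S_p):A\succ0,\ \operatorname{tr}A\le Cn,\ \operatorname{tr}A^{-1}\le Cn,\ \|Ay\|\le C\}.$$

This set does not depend on the noncausal genotypes. On it, $\nabla L$ is bounded and $Cn$-Lipschitz in Frobenius norm. It has an $n^{-3}$-net of size $n^{O(p)}$, and $\|S_k\|_F\le Cn$. By (A3) and a union bound, whp

$$\sup_{A\in\mathcal A}\max_{k>p}|\langle\nabla L(A),S_k\rangle|\le C\sqrt{\log n/n}.$$

On the scale of $L$, the penalty on $|\theta_k|$ has slope $\lambda_n/(n\tilde c|\hat\gamma_k|)$. By Theorem 2(a), this is at least $\lambda_n/(C\sqrt{n\log n})$, which exceeds the preceding bound when $C_0$ is large. Hence $A^\dagger$ satisfies the optimality conditions for all the noncausal coordinates, and $\tilde A=A^\dagger$. Every noncausal coefficient is zero.

Since $\|\tilde Ay\|\le C$ and each $h_k^2>0$, the coefficients $\tilde g_k$ are bounded. Therefore,

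$$L(\tilde A)\le\log\tilde c-\tfrac12(1-h^2)\tilde c^2-\tfrac12\sum_{k\le p}h_k^2(\tilde c-\tilde g_k)^2+o_p(1).$$

Let $c_0=(1-h^2)^{-1/2}$. For small fixed $\delta>0$, the competitor $c_0\{I-(1-\delta)\sum_{k\le p}T_k\}$ is feasible for large $n$. It has $L=\log c_0-\frac12-O(\delta^2)+o(1)$. By Theorem 2(a), its penalty is $O_p(\lambda_n/n)=o_p(1)$.

Comparing the two values and letting $\delta\downarrow0$ gives $\tilde c\to c_0$ and $\tilde g_k\to c_0$. Thus $\sqrt{n/m}\,\tilde\gamma_k\to1$ for $k\le p$, which proves (a). It also gives $\|V_{\tilde\gamma}-(I-\Pi)\|\to0$. The calculation in Step 5, now without a noncausal term, proves (b). ∎

## REFERENCES

1. VanRaden PM. Efficient methods to compute genomic predictions. *J Dairy Sci*. 2008;91:4414–4423.
2. Wen Y, Shen X, Lu Q. Genetic risk prediction using a spatial autoregressive model with adaptive lasso. *Stat Med*. 2018;37:3764–3775.
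3. Zou H. The adaptive lasso and its oracle properties. *J Am Stat Assoc*. 2006;101:1418–1429.
4. Lee LF. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*. 2004;72:1899–1925.
5. Gupta A, Robinson PM. Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *J Econom*. 2018;202:92–107.
6. Uhler C. Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann Stat*. 2012;40:238–261.
7. Bernstein DI, Gortler SJ, Theran L. Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.
8. Candès EJ, Sur P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann Stat*. 2020;48:27–42.
9. Sur P, Candès EJ. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc Natl Acad Sci USA*. 2019;116:14516–14525.
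10. Koriyama T, Bellec PC. Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.
11. Oymak S, Hassibi B. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.
12. Abbasi E, Salehi F, Hassibi B. Universality in learning from linear measurements. *Adv Neural Inf Process Syst*. 2019;32.
13. Candès EJ, Recht B. Simple bounds for recovering low-complexity models. *Math Program*. 2013;141:577–589.
14. Oymak S, Tropp JA. Universality laws for randomized dimension reduction, with applications. *Inf Inference*. 2018;7:337–446.
15. Han Q, Shen Y. Universality of regularized regression estimators in high dimensions. *Ann Stat*. 2023;51:1799–1823.
16. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B. On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA*. 2013;110:14557–14562.
17. He Z, Zhang M, Zhan X, Lu Q. Modeling and testing for joint association using a genetic random field model. *Biometrics*. 2014;70:471–479.
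18. Daetwyler HD, Villanueva B, Woolliams JA. Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS One*. 2008;3:e3395.
19. Vershynin R. *High-Dimensional Probability*. Cambridge University Press; 2018.
20. Bai Z, Silverstein JW. *Spectral Analysis of Large Dimensional Random Matrices*. 2nd ed. Springer; 2010.
21. Benaych-Georges F, Nadakuditi RR. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv Math*. 2011;227:494–521.
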